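# Quasi-Polynomial Lower Bounds for OmniMechanism Design from Noisy Parities

Claude

*Autonomous unpublished manuscript*

## Abstract

A collaborative omnimechanism is one outcome model whose softmax or best response is a near-optimal human-AI collaboration policy for every bounded loss. Gao et al. (2026) learn such a model from polynomially many samples. At fixed accuracy and fixed temperature, they also audit it in polynomial time. We show that this running time does not extend to learning, unconditionally for statistical query algorithms and conditionally for all algorithms.

For every sufficiently small accuracy $\varepsilon$, and all $m\le k$ that are large in terms of $\varepsilon$, we construct an instance with at most $m$ actions and $k$ outcomes. It has uniform logging, query cost $1/2$ and polynomially many explicit comparators. Every $\varepsilon$-omnimechanism for it predicts a hidden parity on $n=\widetilde\Omega(\varepsilon^{-1/2})\log m\log k$ bits. Statistical query learners therefore need cost $k^{\widetilde\Omega(\varepsilon^{-1/2})\log m}$. Any polynomial-time learner at one fixed small accuracy would solve learning parity with noise in time $2^{O(\sqrt n)}$.

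For a class of instances that contains ours, a regularity argument gives cost $k^{O(\varepsilon^{-2}\log m)}$. Both bounds also hold for ordinary multiclass omniprediction with $m$ actions and polynomially many hypotheses. In these two settings, and in the range above, the statistical query complexity at fixed accuracy is $k^{\Theta(\log m)}$.

## 1 Introduction

A system that works with a human expert must decide when to consult the expert and what to show them. The right choice depends on a loss that may be unknown until deployment. Omniprediction (Gopalan et al., 2022; Kim and Perdomo, 2023) handles this by training one outcome model and optimizing against it once the loss is revealed. Gao et al. (2026) develop this approach for humans whose responses depend on the signal they see, and call the model a *collaborative omnimechanism*.

Their computational result is an auditor for the softmax policy with inverse temperature $\tau$. For fixed $\tau$ and fixed accuracy, it runs in time polynomial in the numbers $|\mathcal A|$ of actions and $|\mathcal O|$ of outcomes. However, the exponent of this polynomial grows exponentially with $\tau$, and their regret bound contains the term $\ln|\mathcal A|/\tau$. To guarantee regret $\varepsilon$ from that bound, one needs $\tau\ge\ln|\mathcal A|/\varepsilon$. This leaves a basic question: ***at a fixed accuracy, can an omnimechanism be learned in time polynomial in the numbers of actions and outcomes?***

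Known hardness results for auditing calibration (Gopalan, Hu and Rothblum, 2024) do not answer it. An auditor is handed a model, whereas ***a learner chooses its own model and temperature, and need not be calibrated*** (Casacuberta et al., 2026). A learner could discard exactly the information that makes auditing hard. A lower bound must rule this out using only a regret guarantee against a short, public list of policies.

**Our contributions.** All results concern the softmax or best-response post-processing of Gao et al. and the family of all bounded losses.

(a). **Forced recovery.** We construct an instance on which every sufficiently accurate omnimechanism, at any temperature, predicts a hidden parity (Theorem 4.1). Signals act as proofs and losses act as verifiers, so choosing a signal amounts to searching for a proof.

(b). **A quasi-polynomial lower bound.** For small $\varepsilon$ and sufficiently large $|\mathcal A|\le|\mathcal O|$, statistical query learners need cost $|\mathcal O|^{\widetilde\Omega(\varepsilon^{-1/2})\log|\mathcal A|}$. For unrestricted learners we give a reduction from learning parity with noise (Theorem 4.2). The instance meets the uniform-logging and constant-cost assumptions of the efficient auditor.

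(c). **A limit on faster auditors.** An auditor whose exponent is $o(\tau/\log\tau)$ at a fixed small accuracy would beat the Blum–Kalai–Wasserman algorithm for noisy parities (Corollary 4.3).

(d). **Tightness in the numbers of actions and outcomes.** When actions affect outcomes through known maps, the statistical query bound is tight up to the dependence on $\varepsilon$ (Theorem 4.4). The same holds for multiclass omniprediction (Corollary 5.1).

## 2 Setup

**Collaboration model.** We follow Gao et al. (2026). A context $z=(x,y_M)$ consists of an input and an AI prediction. An action $a=(r,s,g)\in\mathcal A=\{0,1\}\times\mathcal S\times\mathcal G$ specifies a deferral decision, a signal and a collaboration function. If $r=0$, the final prediction is $y_M$. If $r=1$, a human sees $s$ and responds with $y_H$, and the final prediction is $g(y_M,y_H)$.

The outcome $o=(y_{\rm final},y_{\rm true})\in\mathcal O$ has an unknown law $p^*(\cdot\mid z,a)$. For a loss $\tilde l:\mathcal O\to[0,1]$ and a constant query cost $c$, the total loss is $\ell_a(o)=\tilde l(o)+rc$. We write $V(\pi;p)$ for the expected total loss of a policy $\pi$ when outcomes follow a model $p$. The comparator class is $\mathcal H=\mathcal R\times\Phi\times\mathcal G$, where $\mathcal R$ contains deferral rules and $\Phi$ contains signal rules.

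**Omnimechanisms.** A model $p$, a loss and an inverse temperature $\tau$ determine the policy

$$
\pi(a\mid z)\ \propto\ \exp\big(-\tau\,\mathbb E_{o\sim p(\cdot\mid z,a)}\ell_a(o)\big). \tag{1}
$$

For $\tau=\infty$, the policy picks a minimizer of the predicted loss. Our lower bounds allow any tie-breaking.

**Definition 2.1.** A model $p$ is an *$\varepsilon$-omnimechanism* at $\tau\in(0,\infty]$ if, for every $\tilde l:\mathcal O\to[0,1]$, the policy (1) satisfies $V(\pi;p^*)\le\min_{h\in\mathcal H}V(h;p^*)+\varepsilon$.

**Learners.** A learner knows $\mathcal H$ and $c$, and receives samples $(z,a,o)$ with $a$ uniform on $\mathcal A$. For every environment, it must output $\tau$ and an $\varepsilon$-omnimechanism at $\tau$ with probability at least $2/3$. Its *running time* bounds both training and one evaluation of $p(\cdot\mid z,a)$. The representation of $p$ is unrestricted.

A *statistical query (SQ) learner of cost $Q$* (Kearns, 1998) sees no samples. It asks for at most $Q$ expectations of $[-1,1]$-valued functions of $(z,a,o)$, and each answer has adversarial error at most $1/Q$.

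**Auditors.** Gao et al. use two outcome indistinguishability (OI) conditions at a level $\varepsilon'$:

- *Hypothesis-OI:* $|V(h;p)-V(h;p^*)|\le\varepsilon'$ for every loss and every $h\in\mathcal H$.
- *Decision-OI:* the same bound for every loss and its policy (1).

Together these give regret at most $2\varepsilon'+\ln|\mathcal A|/\tau$ (their Theorem 4.1). An *auditor with witness* either certifies Decision-OI or returns a function $\psi(z,a,o)\in[-1,1]$, computed from $z$ and the table $p(\cdot\mid z,\cdot)$. This function has a guaranteed positive *correlation*

$$
\mathbb E_z\,\frac1{|\mathcal A|}\sum_{a,o}\psi(z,a,o)\big(p^*(o\mid z,a)-p(o\mid z,a)\big).
$$

**Learning parity with noise.** In $\mathrm{LPN}_n$, the task is to find $\theta\in\mathbb F_2^n$ with probability at least $1/2$ from independent samples $(x,y)$. Here $x$ is uniform, and $y$ equals $\langle\theta,x\rangle$ flipped independently with probability $1/4$. To our knowledge, the best running time is $2^{O(n/\log n)}$ (Blum, Kalai and Wasserman, 2003).

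## 3 Methodology

### 3.1 Locally Checkable Parities

A parity has a short certificate that can be checked at one random position. The next lemma is the Merlin–Arthur communication protocol of Aaronson and Wigderson (2009), with algebraic geometry codes as in Rubinstein (2018). Appendix B.1 derives the binary form that we need.

**Lemma 3.1.** *Let $t\ge16$ be a power of $16$, let $v\ge1$, and put $n_0=8tv$ and $L=64t$. There are linear maps $\alpha_j,\beta_j:\mathbb F_2^{n_0}\to\mathbb F_2^{8v}$ for $j\in[L]$, a linear code $\mathcal W\subseteq\mathbb F_2^L$, and a linear map $\lambda:\mathbb F_2^L\to\mathbb F_2$ with the following properties.*

1. *For all $u,x$, the word $w(u,x)=(\langle\alpha_ju,\beta_jx\rangle)_{j\in[L]}$ lies in $\mathcal W$, and $\lambda(w(u,x))=\langle u,x\rangle$.*
2. *Distinct words of $\mathcal W$ differ in at least $L/16$ positions.*
3. *Every $\alpha_j$ is onto, and the maps $\alpha_j,\beta_j$ can be constructed in time $\operatorname{poly}(n_0)$.*

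We also fix a multiset $K\subseteq\mathbb F_2^{n_0}$ of size $O(n_0^2)$ on which every nonzero linear functional vanishes with frequency at most $3/4$. Alon et al. (1992) construct one in polynomial time.

### 3.2 Our Construction

Fix $t$ and $v$ as above and an integer $T\ge1$, and put $n=Tn_0$. The instance $\mathcal I(t,v,T)$ has one environment for each secret $\theta=(\theta^1,\dots,\theta^T)\in(\mathbb F_2^{n_0})^T$.

- **Contexts and labels.** The input $x=(x^1,\dots,x^T)$ is uniform on $(\mathbb F_2^{n_0})^T$. The AI always predicts a dummy symbol $\bot$, so we identify $z$ with $x$. The label $y$ is $\langle\theta,x\rangle$ flipped with probability $1/4$.
- **Signals.** The signal set is the group $\mathcal S=(\mathbb Z/(T+1))^L$, whose elements we identify with $\{0,\dots,T\}^L$. Binary words are regarded as elements of $\mathcal S$ with entries $0$ and $1$.
- **The human.** On seeing $s$, the human picks $(i,j)\in[T]\times[L]$ uniformly and reports $y_H=(s,i,j,\beta_jx^i)$. This repeats the signal and adds one piece of evidence about $x$.
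- **Actions and cost.** The only collaboration function returns $y_H$, so actions are pairs $(r,s)$. The query cost is $c=1/2$.
- **Comparators.** The deferral rules are "never" and "always". The signal rules are
$$
\phi_{i,u,b}(x)=b+w(u,x^i),\qquad i\in[T],\ u\in K\cup\{0\},\ b\in\mathcal S,
$$
with addition in $\mathcal S$. Taking $u=0$ gives every constant signal.

Only the label depends on $\theta$.

**Intuitive walkthrough.** The model must serve every loss. We use three kinds.

1. **Losses that reward one signal.** These force the model to predict that the human repeats the signal, and that automation returns $\bot$.
2. **Losses that check a public parity.** These reward a signal for agreeing with the evidence under a public key $u$, and a comparator always sends the best signal. To compete, the model must predict the true evidence. The shift $b$ spreads this requirement evenly over all signals.
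3. **Losses that check the secret parity.** These read the signal as a certificate for $\langle\theta,x\rangle$, and pay a bonus when the label contradicts the certified value. They are normalized so that deferring does not pay. A model that predicts the true evidence but treats the label as a coin flip overestimates the bonus. It then defers, and loses to "never defer".

In the third kind, each coordinate of the signal reports a count of $T$ bits, and a quadratic scoring rule rewards the correct count. This multiplies the length of the parity by $T$, at the price of requiring accuracy about $T^{-2}$.

## 4 Theoretical Guarantees

Our first theorem is information-theoretic and applies to any model, however it was produced. Proofs are in Appendices B and C.

**Theorem 4.1 (Omnimechanisms Recover the Parity).** *Consider $\mathcal I(t,v,T)$ with any secret $\theta$, and let $\varepsilon\in(0,1)$ satisfy $L\ge\varepsilon^{-2}$. Let $p$ be an $\varepsilon$-omnimechanism at some $\tau\in(0,\infty]$. Draw $x$ and $s$ uniformly, and draw $(y_{\rm final},y)\sim p(\cdot\mid x,(1,s))$. Then*

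$$
\Pr\big[y\ne\langle\theta,x\rangle\big]\le\frac14+2400\,T^2\varepsilon\ln(e/\varepsilon).
$$

The real labels have error exactly $1/4$. Thus, when $T^2\varepsilon\ln(e/\varepsilon)$ is small, the simulated labels are almost as accurate as the real ones. Choosing the parameters gives our main result.

**Theorem 4.2 (Lower Bound for Omnimechanism Learning).** *Let $0<\varepsilon\le10^{-6}$ and $\exp(\varepsilon^{-3})\le m\le k$. There is an instance $\mathcal I(t,v,T)$ with $|\mathcal A|\le m$, $|\mathcal O|\le k$, $|\mathcal H|=O(m\log^2k)$ and*

$$
n=\Omega\!\left(\frac{\log m\,\log k}{\sqrt\varepsilon\,\log^{3/2}(1/\varepsilon)}\right)
$$

*for which the following hold. All implicit constants are universal.*

1. *Every SQ learner of an $\varepsilon$-omnimechanism has cost $\Omega(2^{n/3})$.*
2. *Any learner of an $\varepsilon$-omnimechanism with running time $Q$ yields an algorithm for $\mathrm{LPN}_n$ with running time $\operatorname{poly}(Q,n)$.*

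Take $\varepsilon=10^{-6}$ and $m=k$. A learner running in time $\operatorname{poly}(|\mathcal A|,|\mathcal O|,|\mathcal H|)$ would then solve $\mathrm{LPN}_n$ in time $2^{O(\sqrt n)}$. If LPN requires time $2^{\Omega(n/\log n)}$, every learner needs time $k^{\Omega(\log k/\log\log k)}$.

The obstacle is computational, since the boosting algorithm of Gao et al. uses polynomially many samples here. Optimizing a single loss is also easy, because $\mathcal H$ can be enumerated. The hard part is encoding good policies for all losses in one model that is used through (1).

The auditor of Gao et al. has fixed $\tau$, so Theorem 4.2 does not contradict it. The theorem does limit how slowly its exponent can grow.

**Corollary 4.3 (Dependence on the Temperature).** *Assume uniform logging and $c=1/2$. Suppose there is a Decision-OI auditor with witness at level $10^{-6}/4$ that works for all $\tau$. Suppose its running time, witness evaluation time and inverse correlation are at most $(|\mathcal A||\mathcal O|)^{C(\tau)}$, where $C\ge1$ is nondecreasing. The running time may carry a factor $\operatorname{polylog}(1/\delta)$ for failure probability $\delta$. Then $\mathrm{LPN}_n$ can be solved in time*

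$$
2^{O(\sqrt n\;C(O(\sqrt n)))}.
$$

*In particular, $C(\tau)=o(\tau/\log\tau)$ would give time $2^{o(n/\log n)}$.*

We complement these results with an upper bound. Call an instance *transparent* if the outcome of each action $a$ is $o_a(U)$, where the maps $o_a$ are known, at least one of them is injective, and the law of $U$ given $z$ does not depend on the action. Our instance is transparent, with $U=(i,j,\beta_jx^i,y)$.

**Theorem 4.4 (Upper Bound for Transparent Instances).** *Consider a transparent instance with uniform logging, a constant cost and a finite class $\mathcal H$ whose members can be evaluated at unit cost. For $\varepsilon\in(0,1)$ and any $\tau\ge2\ln|\mathcal A|/\varepsilon$, an $\varepsilon$-omnimechanism can be learned with running time and SQ cost*

$$
\operatorname{poly}(|\mathcal H|)\cdot|\mathcal O|^{O(\varepsilon^{-2}\log|\mathcal A|)}.
$$

The proof is a standard regularity argument. In the range of Theorem 4.2, transparent instances with polynomially many comparators therefore have SQ complexity $k^{\varepsilon^{-\Theta(1)}\log m}$.

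## 5 Extension

**Multiclass omniprediction.** In the supervised setting, a predictor $q(x)$ is one distribution over a label set $\mathcal U$. It is an *$\varepsilon$-omnipredictor* if, for every loss $\ell:\mathcal A\times\mathcal U\to[0,1]$, the best response to $q$ has regret at most $\varepsilon$ against a class $\mathcal H$ of maps from inputs to actions.

**Corollary 5.1.** *For $\varepsilon,m,k$ as in Theorem 4.2, both conclusions of that theorem hold for learning a $(2\varepsilon/3)$-omnipredictor with at most $m$ actions, at most $k$ labels and $O(m\log^2k)$ explicit hypotheses. Conversely, for any finite $\mathcal H$, an $\varepsilon$-omnipredictor can be learned with running time and SQ cost $\operatorname{poly}(|\mathcal H|)\,k^{O(\varepsilon^{-2}\log m)}$.*

The hardness therefore persists when decisions have no influence on the label.

## 6 Conclusion

At a fixed small accuracy, learning an omnimechanism takes at least quasi-polynomial cost in the SQ model. It takes superpolynomial time in general, unless LPN has a $2^{O(\sqrt n)}$-time algorithm. The lower bounds are asymptotic, and we have not optimized their constants. They use a positive query cost, the family of all bounded losses and the post-processing rule (1).

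Two gaps remain. The power of $1/\varepsilon$ in the exponent lies between $1/2$ and $2$ for transparent instances, and we do not determine it. For instances that are not transparent, we prove no matching upper bound, so the true complexity there may be larger.

## References

- S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.
- A. Abboud, A. Rubinstein and R. Williams. Distributed PCP theorems for hardness of approximation in P. *FOCS*, 2017.
- N. Alon, O. Goldreich, J. Håstad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.
- P. Azar and S. Micali. Rational proofs. *STOC*, 2012.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
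- A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.
- S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos and P. Tankala. Multigroup fairness and omniprediction: Separations and equivalences. arXiv:2610.07374, 2026.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- T. Gao, Y. Pang, L. Hu, K. Donahue, L. Lei, V. Tarokh and Z. Deng. OmniMechanism design for human-AI collaboration with impressionable minds. arXiv:2611.00441, 2026.
- A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory*, 1996.
- O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- P. Gopalan, L. Hu and G. Rothblum. On computationally efficient multi-class calibration. *COLT*, 2024.
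- P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.
- L. Hu, K. Tian and C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- M. Kim and J. Perdomo. Making decisions under outcome performativity. *ITCS*, 2023.
- J. Rivkin, P. Okoroafor and M. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.
- A. Rubinstein. Hardness of approximate nearest neighbor search. *STOC*, 2018.
- K. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth and V. Deolalikar. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound. *IEEE Trans. Inf. Theory*, 2001.
- J. Tang, J. Wu, Z. S. Wu and J. Zhang. Dimension-free decision calibration for nonlinear loss functions. arXiv:2504.15615, 2025.
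- T. Tao. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.*, 2006.
- J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. *TCC*, 2011.
- S. Zhao, M. Kim, R. Sahoo, T. Ma and S. Ermon. Calibrating predictions to decisions: A novel approach to multi-class calibration. *NeurIPS*, 2021.

## A Additional Related Work

**Decision calibration and auditing.** Zhao et al. (2021) introduced decision calibration and showed that polynomially many samples suffice. Tang et al. (2025) gave dimension-free, oracle-efficient algorithms for softmax responses. The closest computational lower bounds are those of Gopalan, Hu and Rothblum (2024). Under assumptions on refuting random XOR formulas, they rule out polynomial-time auditing of decision calibration. They also rule out time $k^{O(\log^{0.99}(1/\varepsilon))}$ for auditing projected smooth calibration. Those results concern a given predictor.

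**Lower bounds for omniprediction.** Hu, Tian and Yang (2026) and Rivkin, Okoroafor and Kim (2026) study the sample complexity of multiclass omniprediction. The latter prove lower bounds with a continuum of actions, by forcing an omnipredictor to memorize hidden signs. Theorem 4.1 shares the idea of reading hidden information out of an omnipredictor. Here the action set is finite, and the information is statistically easy to obtain.

**Proof systems.** Abboud, Rubinstein and Williams (2017) and Rubinstein (2018) used the protocol behind Lemma 3.1 for hardness of approximation. Verifying a count by scoring it against one random summand is due to Azar and Micali (2012). Ullman and Vadhan (2011) used locally checkable proofs in a related way, to show that private synthetic data matching simple statistics can be hard to generate.

**Standard tools.** The Parseval argument in Appendix B.4 follows Kearns (1998) and Blum et al. (1994). Appendix C uses weak regularity (Frieze and Kannan, 1999) with an entropy potential (Tao, 2006), in the manner of the partition-based omnipredictors of Gopalan et al. (2022).

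## B Theoretical Results and Proofs

### B.1 Proof of Lemma 3.1

We use the following facts. For $t=16^e$, level $e$ of the tower of Garcia and Stichtenoth (1996) over $\mathbb F=\mathbb F_{256}$ has genus at most $t$. It has a rational place $P_\infty$ and at least $15t$ further rational places. Generator matrices for the associated one-point codes can be computed in polynomial time (Shum et al., 2001).

Choose $8t$ of these places, $P_1,\dots,P_{8t}$. Let $\mathcal L_d$ be the space of functions whose only pole is at $P_\infty$, of order at most $d$. A nonzero element of $\mathcal L_d$ has at most $d$ zeros. By Riemann–Roch, $\dim\mathcal L_{2t}\ge t+1$.

Fix a $t$-dimensional subspace $E\subseteq\mathcal L_{2t}$ containing the constants. Evaluation at the $8t$ places is injective on $E$. After reordering the places, evaluation at $P_1,\dots,P_t$ is therefore a bijection $E\to\mathbb F^t$.

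Fix a basis $e_1,\dots,e_8$ of $\mathbb F$ over $\mathbb F_2$. Read $u\in\mathbb F_2^{8tv}$ as $t$ vectors of $\mathbb F^v$ in this basis, and read $x$ likewise in the trace-dual basis. Interpolating at $P_1,\dots,P_t$ gives $\tilde u,\tilde x\in E^v$. Their dot product $\tilde u\cdot\tilde x$ lies in $\mathcal L_{4t}$, and

$$
\langle u,x\rangle=\sum_{l\le t}\operatorname{Tr}\big((\tilde u\cdot\tilde x)(P_l)\big). \tag{2}
$$

Index positions by $j=(l,\nu)\in[8t]\times[8]$. Let $\alpha_ju$ be the coordinate vector of $e_\nu\tilde u(P_l)$, and let $\beta_jx$ be the dual coordinate vector of $\tilde x(P_l)$. Then $\langle\alpha_ju,\beta_jx\rangle=\operatorname{Tr}(e_\nu(\tilde u\cdot\tilde x)(P_l))$. Hence $w(u,x)$ belongs to

$$
\mathcal W=\big\{(\operatorname{Tr}(e_\nu f(P_l)))_{l,\nu}:f\in\mathcal L_{4t}\big\}.
$$

Since $1$ is an $\mathbb F_2$-combination of the $e_\nu$, the right side of (2) is a fixed linear function $\lambda$ of $w(u,x)$. A nonzero $f\in\mathcal L_{4t}$ is nonzero at $4t$ or more of the places, so its word has weight at least $4t=L/16$. Finally, $\alpha_j$ is onto because $E$ contains the constants. ∎

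### B.2 What Low Regret Forces

In this subsection and the next, $p$ is an $\varepsilon$-omnimechanism at $\tau$ for $\mathcal I(t,v,T)$ with secret $\theta$.

**Notations.** Put $\varepsilon_1=\varepsilon\ln(e/\varepsilon)=\int_0^1\min(1,\varepsilon/\xi)\,d\xi$. For a random variable $X\in[0,1]$ and a number $M\ge1$, integrating the tail gives

$$
\Pr[X>\xi]\le M\varepsilon/\xi\ \text{ for all }\xi\in(0,1]
\quad\Longrightarrow\quad \mathbb EX\le M\varepsilon_1. \tag{3}
$$

Let $\mathcal O_H$ be the set of outcomes with $y_{\rm final}\ne\bot$. We write them as $o=(s',i,j,\zeta,y)$, where $\zeta$ ranges over $\mathbb F_2^{8v}$, and call $s'$ the *echo* of $o$. Abbreviate $p_{x,s}=p(\cdot\mid x,(1,s))$ and $p^0_{x,s}=p(\cdot\mid x,(0,s))$. We track three quantities:

- $\kappa(x,s)$ is the mass of $p_{x,s}$ outside the outcomes with echo $s$.
- $\mu(x,s)$ is its mass on *fabricated* outcomes, meaning those with echo $s$ and $\zeta\ne\beta_jx^i$.
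- $\Gamma(x)=\frac1\tau\ln\sum_s\exp(\tau\,p^0_{x,s}(\mathcal O_H))$, read as $\max_sp^0_{x,s}(\mathcal O_H)$ when $\tau=\infty$.

A *reward* is a function $\rho:\mathcal O\to[0,1]$ that vanishes outside $\mathcal O_H$. We specify rewards only on $\mathcal O_H$. A reward defines the loss $\tilde l=1-\rho$, and the *gain* of an action is one minus its expected total loss:

| Action | True gain | Predicted gain |
|---|---|---|
| $(0,s)$ | $0$ | $\langle\rho,p^0_{x,s}\rangle\in[0,\,p^0_{x,s}(\mathcal O_H)]$ |
| $(1,s)$ | $\langle\rho,p^*_{x,s}\rangle-\frac12$ | $\langle\rho,p_{x,s}\rangle-\frac12$ |

The policy (1) weights each action by $\exp(\tau\cdot\text{predicted gain})$, and the automating actions have total weight at most $e^{\tau\Gamma(x)}$. The following statement therefore holds, and it is also immediate when $\tau=\infty$:

$$
\text{if a deferring action has predicted gain above }\Gamma(x),\text{ then }\Pr[\text{defer}\mid x]\ge\tfrac12. \tag{4}
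$$

**Lemma B.1.** *Let $\rho$ be a reward, $\phi\in\Phi$ and $\eta>0$. Suppose that at every $x$, the action $(1,\phi(x))$ has true gain $\eta$ and every other action has true gain at most $0$. Then, outside a set of contexts of probability at most $2\varepsilon/\eta$, the policy plays $(1,\phi(x))$ with probability above $1/2$, and $\langle\rho,p_{x,\phi(x)}\rangle\ge1/2$.*

*Proof.* Let $q(x)$ be the probability of playing $(1,\phi(x))$. The comparator that always defers with $\phi$ gains $\eta$, while the policy gains at most $\eta\,\mathbb Eq$. Hence $\mathbb E[1-q]\le\varepsilon/\eta$, and Markov's inequality gives the first claim.

An action played with probability above $1/2$ has the largest predicted gain. That gain is nonnegative, because automating actions have nonnegative predicted gain. This gives the second claim. ∎

**Lemma B.2.** *For uniform independent $x$ and $s$,*

$$
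\mathbb E\kappa\le4\varepsilon_1,\qquad \mathbb E\min(1,\Gamma)\le4\varepsilon_1,\qquad \mathbb E\mu\le256\,T\varepsilon_1.
$$

*Proof.* **Step 1: The Echo.** Fix $s$ and $\xi\in(0,1]$, and take $\rho=\frac{1+\xi}2\mathbf 1\{\text{echo}=s\}$. Lemma B.1 applies to the constant signal $s$ with $\eta=\xi/2$. Except with probability $4\varepsilon/\xi$, we get $(1+\xi)(1-\kappa)\ge1$, and so $\kappa\le\xi$. Now apply (3).

**Step 2: Automation.** Take $\rho=\frac12+\frac\xi2\mathbf 1\{\text{echo}=s\}$. Lemma B.1 again applies with $\eta=\xi/2$. Except with probability $4\varepsilon/\xi$, the weight of $(1,s)$ exceeds the total weight of the automating actions. Its predicted gain is at most $\xi/2$, so

$$
e^{\tau\xi/2}\ \ge\ \sum_{s'}\exp\big(\tau\,p^0_{x,s'}(\mathcal O_H)/2\big)\ \ge\ e^{\tau\Gamma(x)/2}.
$$

The last step is subadditivity of the square root. Thus $\Gamma(x)\le\xi$. For $\tau=\infty$, comparing predicted gains gives the same conclusion. Now apply (3).

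**Step 3: The Evidence.** Fix $i\in[T]$, $u\in K$ and $b\in\mathcal S$, and write $\phi=\phi_{i,u,b}$. Let $J=J_{i,u,b}$ be the indicator of the outcomes $(s',i',j,\zeta,y)$ that satisfy

$$
i'=i,\qquad s'-b\in\mathcal W,\qquad (s'-b)_j=\langle\alpha_ju,\zeta\rangle.
$$

By Lemma 3.1, $\langle J,p^*_{x,s}\rangle$ equals $1/T$ for $s=\phi(x)$ and is at most $15/(16T)$ for every other signal. For $\xi\in(0,1/16]$, take

$$
\rho=\frac12-\frac{1-\xi}{2T}+\frac J2\ \in[0,1].
$$

Lemma B.1 applies with $\eta=\xi/(2T)$. The constant part of $\rho$ is nonnegative, so $\langle\rho,p_{x,\phi(x)}\rangle\ge1/2$ implies $\langle J,p_{x,\phi(x)}\rangle\ge(1-\xi)/T$.

Consequently $X=(1-T\langle J,p_{x,\phi(x)}\rangle)_+$ satisfies $\Pr[X>\xi]\le4T\varepsilon/\xi$ for $\xi\le1/16$. By monotonicity, $\Pr[X>\xi]\le64T\varepsilon/\xi$ for all $\xi\le1$. By (3),

$$
\mathbb E_x\langle J_{i,u,b},\,p_{x,\phi_{i,u,b}(x)}\rangle\ge\frac{1-64T\varepsilon_1}{T}.
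$$

Sum over $i$ and average over $u\in K$ and $b\in\mathcal S$. For fixed $(i,u,x)$, the substitution $s=b+w(u,x^i)$ is a bijection of $\mathcal S$. Therefore

$$
\mathbb E_{x,s}\sum_op_{x,s}(o)\sum_i\Pr_{u\in K}\big[J_{i,u,\,s-w(u,x^i)}(o)=1\big]\ \ge\ 1-64T\varepsilon_1.
$$

Only one index $i$ can contribute for a given outcome, so the inner sum is at most $1$. For a fabricated outcome $(s,i,j,\zeta,y)$, the event requires $\langle\alpha_ju,\zeta+\beta_jx^i\rangle=0$. This is a nonzero functional of $u$ because $\alpha_j$ is onto, so the inner sum is at most $3/4$. The left side is thus at most $1-\mathbb E\mu/4$, which proves the last bound. ∎

### B.3 Omnimechanisms Recover the Parity

*Proof of Theorem 4.1.* Let $\operatorname{err}(x,s)$ be the mass of $p_{x,s}$ on outcomes with $y\ne\langle\theta,x\rangle$. We must bound $\mathbb E\operatorname{err}$. Put $\Delta=1/(8T^2)$.

**Step 1: A Family of Losses That Check the Secret.** Fix a shift $b\in\mathcal S$ and a mask $\sigma\in\mathbb F_2^{T\times L}$. Define signs and counts by

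$$
\chi_{ij}(x)=(-1)^{w(\theta^i,x^i)_j+\sigma_{ij}},\qquad N_j(x)=\#\{i:\chi_{ij}(x)=-1\}.
$$

A signal $s$ makes the *claim* $d=s-b\in\{0,\dots,T\}^L$. For any claim, write

$$
\bar d_j=1-\frac{2d_j}T,\qquad W(d)=\Big(d_j+\sum_i\sigma_{ij}\bmod2\Big)_{j\in[L]}.
$$

Call $d$ *valid* if $W(d)\in\mathcal W$. The true counts satisfy $\bar N_j=\frac1T\sum_i\chi_{ij}$ and $W(N(x))=\sum_iw(\theta^i,x^i)$. Hence $N(x)$ is a valid claim, and $\lambda(W(N(x)))=\langle\theta,x\rangle$.

For an outcome $o=(s',i,j,\zeta,y)$ whose claim $d=s'-b$ is valid, put $\chi(o)=(-1)^{\langle\alpha_j\theta^i,\zeta\rangle+\sigma_{ij}}$ and

$$
f(o)=\bar d_j\,\chi(o)-\frac{\bar d_j^{\,2}}2-\frac1{2T}+2\Delta\Big(\mathbf 1\{y\ne\lambda(W(d))\}-\frac14\Big). \tag{5}
$$

Then $-3\le f\le1/2$. For $\xi\in(0,1]$, let the reward be $\rho=\frac12+\frac18(f-\xi)$ on these outcomes and $0$ on all others. It takes values in $[0,1]$.

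**Step 2: The Policy Rarely Defers.** Define

$$
Z(x)=\frac1{2L}\sum_j\bar N_j(x)^2-\frac1{2T}.
$$

For a signal $s$ with valid claim $d$, completing the square gives

$$
\mathbb E_{o\sim p^*_{x,s}}f(o)=Z(x)-\frac1{2L}\sum_j(\bar d_j-\bar N_j)^2+\Delta\,\mathbf 1\{\lambda(W(d))\ne\langle\theta,x\rangle\}.
$$

Suppose the indicator is $1$. Then $W(d)$ and $W(N(x))$ are distinct codewords, so $d$ and $N(x)$ differ in at least $L/16$ positions. The subtracted term is then at least $\frac1{2L}\cdot\frac L{16}\cdot\frac4{T^2}=\Delta$. In both cases, the mean of $f$ is at most $Z(x)$.

Every deferring action therefore has true gain at most $(Z(x)-\xi)/8$. This includes signals with invalid claims, whose gain is $-1/2$, because $Z\ge-1/2$.

Let $q_\xi(x)$ be the probability that the policy defers at $x$. The comparator "never defer" has gain $0$, so $\frac18\mathbb E_x[q_\xi(Z-\xi)]\ge-\varepsilon$. It follows that

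$$
\xi\,\mathbb E_xq_\xi\le8\varepsilon+\mathbb E_x|Z|.
$$

This holds for every $(b,\sigma)$. From now on, draw $b$ and $\sigma$ uniformly, independently of each other and of $x$. For fixed $x$, the $\chi_{ij}(x)$ are then independent uniform signs. Thus $Z$ has mean $0$ and variance at most $1/L$, and $\mathbb E|Z|\le L^{-1/2}\le\varepsilon$. Markov's inequality gives

$$
\Pr_{x,b,\sigma}\big[q_\xi(x)\ge\tfrac12\big]\le18\varepsilon/\xi. \tag{6}
$$

**Step 3: The Model Cannot Overvalue the True Claim.** Let $s^*=b+N(x)$ be the signal that claims the true counts. Since $b$ is uniform, $s^*$ is uniform given $(x,\sigma)$. So $x$, $s^*$ and $\sigma$ are independent and uniform. Define

$$
F=\sum_{o\text{ with echo }s^*}p_{x,s^*}(o)\,f(o)\ \le\ \frac12.
$$

This quantity does not depend on $\xi$. Write $\kappa=\kappa(x,s^*)$. Since $\rho\ge0$, the predicted gain of $(1,s^*)$ is at least

$$
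\frac{1-\kappa}2+\frac{F-\xi}8-\frac12=\frac{F-4\kappa-\xi}8.
$$

Put $X=(F-4\kappa-8\Gamma(x))_+$. If $X>\xi$, this predicted gain exceeds $\Gamma(x)$, and (4) gives $q_\xi(x)\ge1/2$. By (6) and (3), $\mathbb EX\le18\varepsilon_1$.

We always have $F\le X+4\kappa+8\min(1,\Gamma)$; when $\Gamma>1$, this follows from $F\le1/2$. Lemma B.2 now gives

$$
\mathbb EF\le(18+16+32)\,\varepsilon_1=66\varepsilon_1. \tag{7}
$$

**Step 4: Wrong Labels Raise the Predicted Value.** Condition on $x$ and on $s^*=s$, and average over $\sigma$. Fix an outcome $o=(s,i,j,\zeta,y)$. Its claim is $N(x)$, and

$$
\chi(o)=(-1)^{\langle\alpha_j\theta^i,\ \zeta+\beta_jx^i\rangle}\,\chi_{ij}(x).
$$

The first factor does not depend on $\sigma$, and it equals $1$ unless $o$ is fabricated. Also,

$$
\mathbb E_\sigma[\bar N_j\chi_{ij}]=\mathbb E_\sigma[\bar N_j^2]=1/T.
$$

So the first three terms of (5) have mean $0$ if $o$ is not fabricated, and mean at least $-2/T$ if it is. The last term of (5) equals $2\Delta(\mathbf 1\{y\ne\langle\theta,x\rangle\}-\frac14)$. Outcomes with echo $s$ and a wrong label have mass at least $\operatorname{err}-\kappa$. Hence

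$$
\mathbb E[F\mid x,\,s^*=s]\ \ge\ -\frac{2\mu(x,s)}T+2\Delta\Big(\operatorname{err}(x,s)-\kappa(x,s)-\frac14\Big).
$$

Average over $(x,s)$, and use (7), Lemma B.2 and $8\Delta\le1$:

$$
2\Delta\Big(\mathbb E\operatorname{err}-\frac14\Big)\le(66+512+1)\,\varepsilon_1.
$$

Since $1/(2\Delta)=4T^2$, we obtain $\mathbb E\operatorname{err}\le\frac14+2316\,T^2\varepsilon_1$. ∎

### B.4 Lower Bound for Learning

*Proof of Theorem 4.2.* **Step 1: Parameters.** Set $T=\lfloor(20000\,\varepsilon_1)^{-1/2}\rfloor$, which is at least $1$ for $\varepsilon\le10^{-6}$. Let $t$ be the largest power of $16$ with $(T+1)^{64t}\le m^{1/4}$, and let $v=\lfloor\frac1{32}\log_2k\rfloor$. Since $\ln(T+1)\le\ln(1/\varepsilon)$ and $\ln m\ge\varepsilon^{-3}$,

$$
L=64t\ \ge\ \frac{\ln m}{64\ln(1/\varepsilon)}\ \ge\ \varepsilon^{-2}.
$$

We have $TL\le|\mathcal S|\le m^{1/4}$ and $2^{8v}\le k^{1/4}$. Hence

$$
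|\mathcal A|=2|\mathcal S|\le m,\qquad |\mathcal O|=2\big(1+|\mathcal S|\,TL\,2^{8v}\big)\le k,\qquad |\mathcal H|=O(T|\mathcal S|L^2v^2)=O(m\log^2k).
$$

The dimension $n=TLv/8$ satisfies the stated bound. By Theorem 4.1, a label simulated by any $\varepsilon$-omnimechanism is wrong with probability at most $1/4+0.12<3/8$.

**Step 2: Statistical Queries.** Fix the learner's coins. Answer every query by its expectation in the environment where $y$ is a fair coin.

Under the secret $\theta$, the expectation of a query differs from this answer by $\frac12\mathbb E_x[G(x)(-1)^{\langle\theta,x\rangle}]$. Here $G$ is a $[-1,1]$-valued function that depends only on the query. By Parseval's identity, the difference exceeds $1/Q$ in absolute value for at most $Q^2$ secrets. All the answers are therefore legal for all but $Q^3$ secrets.

These answers produce one model $p$, independent of $\theta$. Let $G_p(x)$ be the mean of $(-1)^y$ under $p_{x,s}$ with $s$ uniform. If $p$ is an $\varepsilon$-omnimechanism for $\theta$, Step 1 gives $\mathbb E_x[G_p(x)(-1)^{\langle\theta,x\rangle}]\ge1/4$. By Parseval's identity, this holds for at most $16$ secrets.

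For each $\theta$, consider the oracle that gives the answers above whenever they are legal. Averaging over the coins and a uniform $\theta$ gives $2/3\le(Q^3+16)/2^n$. Hence $Q=\Omega(2^{n/3})$.

**Step 3: Reduction from LPN.** An LPN sample $(x,y)$ becomes a logged sample by drawing a uniform action and simulating the human. This takes time $\operatorname{poly}(n)$ and does not use $\theta$. Run the learner on such samples. With probability at least $2/3$, its output gives a randomized procedure that returns $\langle\theta,x\rangle$ with probability at least $5/8$ on a uniform $x$.

Given such a procedure, the algorithm of Goldreich and Levin (1989) uses $\operatorname{poly}(n)$ calls and time. With probability at least $0.99$, it outputs a list of $\operatorname{poly}(n)$ vectors containing $\theta$.

The secret agrees with a fresh LPN label with probability $3/4$, and every other vector agrees with probability $1/2$. So $O(n)$ fresh samples identify $\theta$ in the list with probability at least $0.99$. The overall success probability exceeds $1/2$. ∎

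Smaller LPN dimensions reduce to dimension $n$ by appending uniform coordinates to $x$. With $\varepsilon=10^{-6}$, any dimension $n'$ is therefore covered by taking $m=k=2^{O(\sqrt{n'})}$.

### B.5 Dependence on the Temperature

*Proof of Corollary 4.3.* Put $\varepsilon=10^{-6}$ and $\tau=2\ln|\mathcal A|/\varepsilon$. We build a learner with the boosting scheme of Gao et al., starting from the uniform model.

In each round, use fresh samples to estimate $\mathbb E_z[(p^*-p)(o\mid z,h(z))]$ within $\varepsilon/(16|\mathcal O|)$, for every $h\in\mathcal H$ and $o\in\mathcal O$. There are two cases.

- Some estimate exceeds $3\varepsilon/(16|\mathcal O|)$ in absolute value. Then the signed indicator of action $h(z)$ and outcome $o$ is a witness with correlation at least $\varepsilon/(8|\mathcal A||\mathcal O|)$.
- No estimate does. Then Hypothesis-OI holds at level $\varepsilon/4$, and we call the auditor. If it certifies Decision-OI, the regret is at most $\varepsilon/2+\ln|\mathcal A|/\tau=\varepsilon$, and we stop. Otherwise it returns a witness.

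Let $\nu$ be the smaller of the two correlation guarantees. Given a witness $\psi$, multiply $p(o\mid z,a)$ by $e^{\nu\psi(z,a,o)}$ and renormalize.

Consider the potential $\mathbb E_{z,a}\mathrm{KL}(p^*\,\|\,p)$, with $a$ uniform. It starts at no more than $\ln|\mathcal O|$, and by Hoeffding's lemma each update lowers it by at least $\nu^2/2$. Rounding probabilities within a factor $1\pm\nu^2/8$ loses at most half of this decrease. There are therefore $O(\nu^{-2}\log|\mathcal O|)$ rounds, and a union bound controls the failure probability.

Each round adds one witness to the evaluation of $p$. The learner thus runs in time $\operatorname{poly}(|\mathcal H|)\,(|\mathcal A||\mathcal O|)^{O(C(\tau))}$. Apply Theorem 4.2 with $m=k=2^{O(\sqrt n)}$, for which $\tau=O(\sqrt n)$. ∎

## C Upper Bound for Transparent Instances

*Proof of Theorem 4.4.* Logged samples of an action with injective $o_a$ reveal $(z,U)$. In particular, $U$ takes at most $|\mathcal O|$ values.

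**Step 1: The Algorithm.** Maintain a list $h_1,\dots,h_l$ of comparators, initially empty. The *cell* of $z$ is $C=(h_1(z),\dots,h_l(z))\in\mathcal A^l$. For $h\in\mathcal H$, let $P_h$ be the law of $(C,h(z),U)$. For any such law, define

$$
\operatorname{dep}(P)=\sum_{C,a,u}\big|P(C,a,u)-P(C,a)\,P(u\mid C)\big|.
$$

Conditional laws on cells of probability zero are chosen arbitrarily. For two laws $P$ and $\widehat P$, the triangle inequality gives

$$
\sum_CP(C)\sum_u\big|P(u\mid C)-\widehat P(u\mid C)\big|\le2\|P-\widehat P\|_1. \tag{8}
$$

Consequently $|\operatorname{dep}(P)-\operatorname{dep}(\widehat P)|\le4\|P-\widehat P\|_1$.

In each round, estimate every $P_h$ within $\ell_1$ distance $\varepsilon/16$. If some estimate has $\operatorname{dep}>\varepsilon/2$, append that $h$ to the list. Otherwise stop, and let $\hat q(\cdot\mid C)$ be the law of $U$ given the cell under any one of the estimates. Output the model in which action $a$ has outcome $o_a(U)$ with $U\sim\hat q(\cdot\mid C)$.

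**Step 2: Running Time.** An appended comparator has $\operatorname{dep}(P_h)>\varepsilon/4$. By Pinsker's inequality, $I(h(z);U\mid C)>\varepsilon^2/32$, and appending $h$ lowers the entropy $H(U\mid C)$ by this mutual information. The list therefore has length at most $32\varepsilon^{-2}\ln|\mathcal O|$.

Each $P_h$ then has at most $|\mathcal A|^{l+1}|\mathcal O|=|\mathcal O|^{O(\varepsilon^{-2}\log|\mathcal A|)}$ entries. Estimating all entries, by statistical queries or by sample averages, takes the stated cost.

**Step 3: Regret.** Fix a loss, and write $V$ for the true expected total loss. Let $V_q$ be the expected total loss when $U$ is redrawn from its true law given the cell. Let $V_{\hat q}$ be the same with $\hat q$ in place of that law. Since $\tilde l\in[0,1]$ and the cost does not depend on $U$, we have four comparisons.

1. On termination, $\operatorname{dep}(P_h)\le3\varepsilon/4$. So $|V(h)-V_q(h)|\le3\varepsilon/8$ for every $h\in\mathcal H$.
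2. By (8), $|V_q-V_{\hat q}|\le\varepsilon/16$ for every policy.
3. The policy $\pi$ from (1) depends only on the cell, with fixed tie-breaking if $\tau=\infty$. So $V(\pi)=V_q(\pi)$.
4. Softmax minimizes predicted loss minus $1/\tau$ times entropy. So $V_{\hat q}(\pi)\le V_{\hat q}(h)+\ln|\mathcal A|/\tau$.

Combining them gives

$$
V(\pi)\le V(h)+\frac{3\varepsilon}8+\frac{\varepsilon}8+\frac{\ln|\mathcal A|}\tau\le V(h)+\varepsilon.\qquad∎
$$

## D Proof for the Extension in Section 5

*Proof of Corollary 5.1.* Take the actions and comparators of the instance in Theorem 4.2, and use $U=(i,j,\beta_jx^i,y)$ as the label. Given a predictor $q$, let $p(\cdot\mid x,a)$ be the law of $o_a(U)$ for $U\sim q(x)$.

For every $\tilde l$, the function $\frac23\big(\tilde l(o_a(U))+r/2\big)$ is a $[0,1]$-valued loss of $(a,U)$. Its best response under $q$ is the policy (1) for $p$ with $\tau=\infty$. A $(2\varepsilon/3)$-omnipredictor $q$ therefore gives an $\varepsilon$-omnimechanism $p$. Steps 2 and 3 of Appendix B.4 apply unchanged to samples $(x,U)$, because only $y$ depends on the secret.

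For the upper bound, run the algorithm of Appendix C on $(x,U)$ and output $\hat q$. Its analysis uses only that the loss of each action is a $[0,1]$-valued function of $U$, up to an additive constant. ∎
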